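# Tight Bayesian Regret Exponents for Gaussian Process Optimization with Failures Caused by Smooth Latent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In many black-box optimization problems, an evaluation fails when any one of several latent constraints is violated, and only the fact of failure is reported. We determine the optimal Bayesian cumulative regret of this problem up to logarithmic factors. We assume a fixed dimension $d\ge2$, one known feasible point inside the domain, exact failure labels, and noisy objective values. The objective and a known number $m$ of constraints are independent Gaussian processes (GPs) with squared exponential (SE) or Matérn ($\nu>2$) kernels. The optimum may lie on the boundary of the feasible region. The optimal regret over $T$ steps is $\tilde\Theta(T^{D/(D+2)})$, where $D=\min\{d+m-1,2d\}$ for Matérn constraints and $D=\min\{d+m-2,2d\}$ for two or more SE constraints. For a single SE constraint, the regret is $\tilde\Theta(\sqrt T)$ in every dimension $d\geq 2$, and polylogarithmically many failures suffice. The SE upper bounds rest on a stability theorem for the complex zero set of a GP sample path. Our guarantees concern evaluations, not computation.

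## 1 Introduction

Expensive experiments do not always return a value. A simulator may crash, or a synthesis may not produce the intended material. Optimization under such failures is the problem

$$\max_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $c:\mathcal X\to\{0,1\}$ is unknown and $f$ is observed only when $c(x)=0$.

A common approach models $c$ through a latent GP [2, 3]. Iwazaki, Takeno, Tanabe and Irie [1] pointed out that failures often have several latent causes, which a single GP describes poorly. Their algorithm, F-GP-UCB, uses no model of $c$ and has regret guarantees. In their experiments, the model-based approach won on simple failure regions and lost on complex ones. Their bound for a boundary optimum also contains a dimension-dependent term, whose necessity they left open.

These findings raise three questions. How much regret do failures force on every algorithm? Does the number of latent constraints matter? Can a model of $c$ improve the rate?

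**Our contribution.** We answer these questions in the Bayesian setting of Section 2. There $d\ge2$, one feasible point is known, and failures are caused by $m$ independent smooth GPs. We prove that the optimal Bayesian regret is $\tilde\Theta(T^{D/(D+2)})$, with $D$ given in Table 1.

| Kernel of the constraints | Number of constraints | $D$ |
|---|---|---|
| Matérn, $\nu>2$ | $m\ge1$ | $\min\{d+m-1,\,2d\}$ |
| SE | $m\ge2$ | $\min\{d+m-2,\,2d\}$ |
| SE | $m=1$ | $2$ |

Table 1: The effective dimension $D$.

The result has three consequences.

- In the first two rows, each further constraint adds one to $D$, until the dimension has doubled. These lower bounds hold even if $f$ is known.
- For Matérn constraints, an algorithm that never uses the kernel attains the optimal exponent. Exact Bayesian inference about $c$ cannot improve it.
- For one SE constraint, the dimension disappears from the exponent. After one failure, polylogarithmically many labels near a single boundary point determine $c$ on a polynomially fine grid, with high probability. This includes feasible components that have never been visited. A second constraint raises the regret from $\tilde\Theta(\sqrt T)$ to $\tilde\Theta(T^{d/(d+2)})$.

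**Related work.** Failures of this kind are called hidden constraints in derivative-free optimization [4]. Bachoc et al. [2] use the sign model with one constraint and prove convergence without a rate. The bounds of [1] are upper bounds for a fixed objective in a reproducing kernel Hilbert space (RKHS). They depend on the size of a feasible ball or convex set at the optimum. We assume no such size and average over the prior, so the two kinds of bound are not directly comparable. Stochastic failures are treated in [5]. We know of no earlier rate for the Bayesian regret in the sign model.

Without failures, regret under a GP prior is analyzed in [6, 7], and bounds of order $\tilde O(\sqrt T)$ for smooth priors appear in [8, 9]. Active learning of smooth decision boundaries [10, 11] also combines bisection with interpolation. There the boundary is a single graph, so no component can be hidden.

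Beffara and Gayet [12] remark that the signs of an analytic field on an open set can determine it up to a scalar. We need a stable statement that uses few labels and has a small error probability. It requires polynomial connectivity estimates on a random complex curve. For comparison, the spectral gap bound of Ancona and Gayet [13] for random projective curves is exponentially small in a power of the degree. Our proof uses a difference map, in the spirit of the Fulton–Hansen connectedness theorem [14], and De Giorgi's level-set argument [15].

## 2 Preliminaries

**Problem setup.** Let $\mathcal X=[0,1]^d$ with $d\ge2$. Latent constraints $g_1,\dots,g_m$ define

$$c(x)=\mathbb 1\{\max_jg_j(x)>0\},\qquad S=\{x\in\mathcal X: c(x)=0\}.$$

At step $t$, the learner selects $x_t\in\mathcal X$ and observes $c(x_t)$. If $x_t\in S$, it also observes $f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. It never observes a constraint value or the index of a violated constraint. A fixed point $x_0$ in the interior of $\mathcal X$ is known to be feasible.

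**Regularity assumptions.** The following assumption holds throughout.

**Assumption 2.1.** *The functions $f\sim\mathcal{GP}(0,k)$ and $g_1,\dots,g_m\sim\mathcal{GP}(0,k_c)$ are independent. Each of $k$ and $k_c$ is a unit-variance SE kernel or Matérn kernel with $\nu>2$. The learner knows $k_c$, $m$ and the horizon $T$.*

**Regret.** Let $f^*=\max_Sf$. Following [1, Appendix C], set $r_t=f^*-f(x_t)$ if $x_t\in S$, and $r_t=f^*-\min_{\mathcal X}f$ otherwise. Define

$$R_T=\sum_{t=1}^Tr_t,\qquad \mathrm{BR}_T=\mathbb E[R_T\mid x_0\in S].$$

The conditioning event has probability $2^{-m}$.

**Gaussian process facts.** We use three standard facts about either prior [16, 17].

- **(G1)** It is a Gaussian measure on $C^2(\mathcal X)$. The $C^2$ norm of a sample exceeds a large $u$ with probability $e^{-\Omega(u^2)}$.
- **(G2)** Its RKHS is dense in $C^2(\mathcal X)$, so every $C^2$ ball has positive probability. The Matérn RKHS contains all smooth functions on $\mathcal X$.
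- **(G3)** Given finitely many linearly independent RKHS functions $\psi_i$, a sample can be written as $g^\circ+\sum_i\xi_i\psi_i$, where $\xi$ is a nondegenerate Gaussian vector independent of $g^\circ$.

**Notation.** Put $L=\ln T$, with $T$ sufficiently large. The constant $C$ and the constants in $\lesssim$ and $O(\cdot)$ may depend on $d,m,\sigma,x_0$ and the kernels. A tilde also hides powers of $L$. A point $x\in A$ is *$\varepsilon$-optimal in $A$* if $f(x)\ge\max_Af-\varepsilon$. The *sign pattern* of $g$ on a set $\mathcal Y$ is $(\mathbb 1\{g(y)>0\})_{y\in\mathcal Y}$.

## 3 Proposed algorithm

Algorithm 1 combines three routines. It uses the set $\mathcal Y$ consisting of $x_0$ and the regular grid of spacing $2^{-\lceil\log_2T\rceil}$.

**Philosophy of algorithm construction.** The following heuristic motivates the design. Suppose that $\kappa+1$ constraints barely leave room for a feasible island, with slack at most $h$. This has probability of order $h$. The island has width $h$ in $\kappa$ directions and $\sqrt h$ in the others, so finding it costs $h^{-(d+\kappa)/2}$ failures. Ignoring it costs $Th$ in expectation. Balancing the two suggests $D=d+\kappa$. For SE constraints, we learn one constraint completely and thereby remove it from the count.

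**Optimization over known successes.** The routine $\mathrm{Elim}(A)$ starts from a finite set $A_0=A$. Let $w_i=C_0L4^{-i}$, where $C_0$ is a large constant depending on $d$. Phase $i\ge1$ has three steps.

1. In each dyadic cube of side $2^{-i}$, choose at most $d+1$ points of $A_{i-1}$ such that the others in that cube are affine combinations of them with coefficients in $[-1,1]$. The vertices of a largest simplex form such a barycentric spanner [18].
2. Evaluate each chosen point $16^i$ times. Define $\hat f$ on $A_{i-1}$ by the same affine combinations of the sample means.
3. Keep $A_i=\{x\in A_{i-1}:\hat f(x)\ge\max\hat f-3w_i\}$.

**Search for feasible points.** The routine $\mathrm{Search}(\kappa)$ takes $\kappa\in\{0,\dots,d\}$ and, optionally, one constraint function $\tilde g$. Let $\rho=4^{-i_0}$ be the largest power of $1/4$ not exceeding $T^{-1/(d+\kappa+2)}$. Put $h=C_1L\rho^2$, where $C_1$ is a large constant depending on $d$. A *cell* is a dyadic cube of side $\rho$.

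For a cell $Q$, let $b_1,\dots,b_{2d}$ be the signed distances to its facets, positive inside. If $\tilde g$ is supplied, add $b_0=-h/2-\tilde g_Q$, where $\tilde g_Q$ is the linearization of $\tilde g$ at the center of $Q$. For each vector $\mathbf t$ whose entries are powers of two in $[\rho^2,L^2]$, put

$$P_{\mathbf t}=\{x:0\le b_i(x)\le t_i\text{ for all }i\}.$$

A draw from $\pi_Q$ selects $\mathbf t$ uniformly among those with $\operatorname{vol}P_{\mathbf t}>0$, selects a uniform point of $P_{\mathbf t}$, and rounds it to the grid.

Give each cell a list of $\lceil L^{2d+3}\rho^{-\kappa-1}\rceil$ independent draws, or an empty list if no such $\mathbf t$ exists. Add $x_0$ to the list of its cell as a known success. Then proceed as follows.

1. Evaluate the first $\lceil L^{2d+3}\rho^{-\kappa}\rceil$ draws of each list. For each list with a success, call one success the *anchor* of its cell.
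2. Run $i_0$ phases of Elim on the anchors.
3. Evaluate the full lists of the cells whose anchors survive.
4. Run Elim on the successes in those lists until time $T$.

**Recovery of one constraint.** The routine Recover is used for SE constraints, with lengths measured in units of the length scale of $k_c$. It takes a failure point $x_F$ and an integer $\Lambda$. Put $N=\Lambda^{11}$, and let $\mathbf e$ be the unit vector from $x_0$ toward $x_F$.

1. Bisect $[x_0,x_F]$ to obtain a success $p$ and a failure $p'$ with $|p-p'|\le e^{-10\Lambda}$.
2. Take an equispaced product grid of $N^{d-1}$ nodes in $[-e^{-6\Lambda},e^{-6\Lambda}]^{d-1}\subset\mathbf e^\perp$. For each node $v$, perform $N^2$ bisection steps on $\{p+v+t\mathbf e:|t|\le e^{-3\Lambda}\}$, treating its lower end as the feasible one. Skip any segment that leaves $\mathcal X$.
3. Draw $(\hat g_1,\dots,\hat g_m)$ from the prior conditioned on all values of $c$ seen so far, including $c(x_0)=0$. Return the sign pattern on $\mathcal Y$ of a function $\hat g_j$ with $\hat g_j(p')>0$.

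---

**Algorithm 1** (stopped after $T$ evaluations)

1. If $k_c$ is Matérn, run $\mathrm{Search}(\min\{m-1,d\})$ and ignore the remaining lines.
2. Run $\mathrm{Elim}(\mathcal Y)$ until the first failure $x_F$.
3. Run Recover with $\Lambda=\lceil C_2L\rceil$, for a large constant $C_2$. Call its output $\ell$.
4. If $m=1$, run Elim on $\{y\in\mathcal Y:\ell(y)=0\}$. After any further failure, play $x_0$ until the end.
5. If $m\ge2$, draw $\tilde g\sim\mathcal{GP}(0,k_c)$ conditioned on having sign pattern $\ell$. Run $\mathrm{Search}(\min\{m-2,d\})$ with $\tilde g$.

---

## 4 Theoretical analysis

This section states the results. Appendices A–C contain the proofs.

**Key of regret analysis.** The real boundary of an SE constraint may have many components, and Recover inspects a tiny part of one. We show that information passes from that part to the others through the *complex* zero set. It suffices to work in two-dimensional slices.

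For an entire function $G$ on $\mathbb C^2$ and $a\in\mathbb C^2$, define

$$G_a(\zeta)=G(a+\zeta)e^{-\zeta\cdot\bar a-|a|^2/2},\qquad j_G(a)=|G_a(0)|+|\nabla G_a(0)|.$$

Call $G$ *$\Lambda$-regular* if $|G_a(0)|\le e^{\Lambda}$ and $j_G(a)\ge e^{-\Lambda}$ whenever $|a|\le\Lambda^3$. Write $B(a,s)$ for a Euclidean ball, and $B(s)=B(0,s)$.

**Proposition 4.1.** *Let $\Lambda$ exceed an absolute constant, let $G$ and $H$ be $\Lambda$-regular, and put $Z=\{G=0\}$. Suppose that $|H|\le e^{-\Lambda^{11}}$ on a compact subset of $Z\cap B(\Lambda)$ of area at least $e^{-\Lambda^2}$. Then $|H|\le e^{-\Lambda^4}$ on all of $Z\cap B(\Lambda)$.*

Applying this to a true constraint and a posterior sample gives the next theorem.

**Theorem 4.2 (Recovery).** *Suppose that Assumption 2.1 holds with an SE kernel $k_c$. Let $\delta\in(0,1/2)$, let $\mathcal Y\subset\mathcal X$ be any fixed finite set containing $x_0$, and let $\Lambda\ge C\ln(|\mathcal Y|/\delta)$. Consider a learner that calls Recover at most once, at an observed failure $x_F\in\mathcal Y$. The call uses $O(\Lambda^{11(d+1)})$ evaluations. Given $x_0\in S$, the probability that the call occurs and its output is not the sign pattern of any $g_j$ on $\mathcal Y$ is at most $\delta$.*

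For $m=1$, a correct output is the failure function itself on $\mathcal Y$.

**Regret bound.** The next two theorems form our main result. In both, $D$ is given by Table 1.

**Theorem 4.3 (Upper bound).** *Under Assumption 2.1, Algorithm 1 satisfies*

$$\mathrm{BR}_T=\tilde O\big(T^{D/(D+2)}\big).$$

*For one SE constraint, it makes $O((\ln T)^{11(d+1)})$ failed evaluations.*

**Theorem 4.4 (Lower bound).** *Under Assumption 2.1, every possibly randomized algorithm satisfies*

$$\mathrm{BR}_T=\Omega\big(T^{D/(D+2)}\big).$$

*In the first two rows of Table 1, this holds even if $f$ is revealed in advance.*

## 5 Practical considerations

**Unknown number of constraints.** Search uses neither kernel. By Proposition B.5, $\mathrm{Search}(d)$ has Bayesian regret $\tilde O(T^{d/(d+1)})$ for every fixed $m$, without knowing $m$. This is optimal up to logarithmic factors for both kernels once $m\ge d+2$. Our bounds for smaller $m$ use knowledge of $m$.

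**Precision and computation.** Recover needs exact labels, inputs with polylogarithmically many digits, and a correctly specified SE prior. We do not bound the cost of posterior sampling, and we have not optimized the logarithmic factors. The routine shows what failure labels can reveal, but it is not a practical method in its present form.

**Scope.** The lower bound concerns expected regret. It balances failures on typical instances against large losses on rare ones, so it does not exclude better rates on a fixed instance. We do not treat $d=1$ or $\nu\le2$.

## 6 Conclusions

For independent SE or Matérn ($\nu>2$) priors in dimension $d\ge2$, with one known feasible point, we have determined the exponent of the optimal Bayesian regret under observation failures. The number of latent constraints affects this exponent, which confirms the concern raised in [1]. A single SE constraint is exceptional: its failure region can be learned from one small part of its boundary, and failures cost only logarithmic factors.

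# A Proofs of Proposition 4.1 and Theorem 4.2

In A.1 and A.2, $G$ is $\Lambda$-regular, $\Lambda$ is large, and all constants are absolute. Put $r=\Lambda^2$. The curve $Z$ is smooth in $B(\Lambda^3)$. Integrals over $Z$ use its area measure, $|E|$ denotes area, and $\Delta$ is its Laplacian. Let $\tau_z$ be a unit tangent vector at $z$. Write $|v\wedge w|=|\det(v,w)|$, which for unit vectors is a metric on complex directions.

## A.1 Preliminaries for proofs

**Lemma A.1.** *Let $|a|,s\le\Lambda^{5/2}$.*

1. *$|Z\cap B(a,s)|\lesssim\Lambda s^2+s^4$.*
2. *If $s\ge\Lambda$, then $\int_{Z\cap B(a,s)}|v\wedge\tau|^2\gtrsim s^4$ for every unit vector $v$. In particular, $|Z\cap B(a,s)|\asymp s^4$.*
3. *If $a\in Z$, then $Z\cap B(a,e^{-3\Lambda})$ is a single holomorphic graph over the tangent line, with second derivative $O(e^{2\Lambda})$.*

*Proof.* We have $|G_b(\zeta)|=|G_{b+\zeta}(0)|e^{|\zeta|^2/2}$. Hence, for $|b|\le\Lambda^3/2$, the subharmonic function $\ln|G_b|$ is at most $\Lambda+C$ on $B(4)$. By Cauchy's estimate, it is at least $-\Lambda-C$ at some point of $B(1)$. The sub-mean inequality on the ball of radius 2 about that point gives

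$$\int_{B(b,1)}|P|\,dV\lesssim\Lambda,\qquad\text{where }P=\ln|G|-|z|^2/2.$$

Let $\Delta_v$ be the Laplacian along the complex direction $v$. For a test function $\varphi$, the Poincaré–Lelong formula [19] gives

$$\int_Z\varphi\,|v\wedge\tau|^2=\frac1{2\pi}\int\ln|G|\,\Delta_v\varphi\,dV=\frac1\pi\int\varphi\,dV+\frac1{2\pi}\int P\,\Delta_v\varphi\,dV.$$

For a bump at scale $s\ge1$, the first term has order $s^4$ and the second is $O(\Lambda s^2)$. This gives the lower bound in part 2. Summing over an orthonormal pair of directions gives part 1 for $s\ge1$. For $s<1$, use Lelong's theorem that $s^{-2}|Z\cap B(a,s)|$ is nondecreasing [19].

If $a\in Z$, then $|\nabla G_a(0)|\ge e^{-\Lambda}$, while the second derivatives of $G_a$ are $O(e^\Lambda)$ on $B(1)$. The implicit function theorem gives part 3. ∎

The next lemma compares the values of a function on different sheets of $Z$. Its constant does not depend on $\Lambda$.

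**Lemma A.2.** *Let $u:Z\to[0,1]$ be smooth and compactly supported in $B(6r)$. For $\Lambda\le s\le\Lambda^{9/4}$,*

$$\iint_{|z-w|\le s}(u(z)-u(w))^2\lesssim s^6\int_Z|\Delta u|.$$

*Proof.* Write $U(z,w)=u(z)-u(w)$ and $M=\int|\Delta u|$. Integration by parts gives $\int|\nabla u|^2\le M$. Fix a smooth radial probability density $K$ on $\mathbb C^2$, supported in $B(3)$ and bounded below on $B(2)$. Put $K_t=t^{-4}K(\cdot/t)$ and

$$J(t)=\iint U^2K_t(z-w)\,|\tau_z\wedge\tau_w|^2.$$

*A small scale.* Let $\varepsilon=e^{-4\Lambda}$. By Lemma A.1(3), points within $3\varepsilon$ lie on one almost flat disc and satisfy $|\tau_z\wedge\tau_w|\lesssim e^{2\Lambda}\varepsilon$. The Poincaré inequality on discs gives $\iint_{|z-w|\le3\varepsilon}U^2\lesssim\varepsilon^4M$. Thus $J(\varepsilon)\lesssim e^{4\Lambda}\varepsilon^2M\le M$.

*Changing the scale.* Let $\Gamma$ be the Newton potential in $\mathbb R^4$ whose Laplacian is $K_s-K_\varepsilon$. It is smooth, vanishes outside $B(3s)$, and satisfies $|\Gamma(\zeta)|\lesssim(\varepsilon+|\zeta|)^{-2}$. Summing Lemma A.1(1) over the $O(\Lambda)$ dyadic scales between $\varepsilon$ and $3s$ gives

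$$\int_Z|\Gamma(z-w)|\,dw\lesssim\Lambda^2+s^2\lesssim s^2\qquad(z\in B(6r)).\tag{2}$$

The map $\Pi(z,w)=z-w$ from $Z\times Z$ to $\mathbb C^2$ is holomorphic, with real Jacobian $|\tau_z\wedge\tau_w|^2$. Let $\omega$ be the Euclidean Kähler form. Then $dd^c\Gamma\wedge\omega$ is a constant multiple of $(K_s-K_\varepsilon)\,dV$. Pulling back and integrating by parts twice, we obtain

$$J(s)-J(\varepsilon)=C\int_{Z\times Z}(\Gamma\circ\Pi)\;dd^c(U^2)\wedge\Pi^*\omega.$$

There is no boundary term, because the supports of $U$ and $\Gamma\circ\Pi$ have compact intersection. Since $Z$ is a complex curve, $dd^cu$ is a constant multiple of $\Delta u$ times the area form. Therefore

$$|dd^c(U^2)|\lesssim|\nabla u(z)|^2+|\nabla u(w)|^2+|\Delta u(z)|+|\Delta u(w)|.$$

With (2), this gives $J(s)\lesssim s^2M$.

*Removing the angle.* By Lemma A.1, there is an absolute $\alpha>0$ such that

$$E_z=\{v\in Z\cap B(z,s):|\tau_z\wedge\tau_v|\ge2\alpha\}$$

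has area $\gtrsim s^4$. Among pairs with $|z-w|\le s$, those with $|\tau_z\wedge\tau_w|\ge\alpha$ contribute $O(s^4J(s))$ to $\iint U^2$. For any other such pair, each $v\in E_z$ satisfies $|\tau_w\wedge\tau_v|\ge\alpha$ and $|v-w|\le2s$. Average the inequality

$$U(z,w)^2\le2U(z,v)^2+2U(w,v)^2$$

over $v\in E_z$, and integrate over $(z,w)$. By Lemma A.1(1), these pairs also contribute $O(s^4J(s))$. ∎

## A.2 Proof of Proposition 4.1

By Sard's theorem, choose $R\in[5r,6r]$ such that $\Omega=Z\cap B(R)$ has smooth boundary. Let $\mathcal G_y$ be its Dirichlet Green function, with $-\Delta\mathcal G_y=\delta_y$, extended by zero outside the component of $y$. We do not assume that $\Omega$ is connected.

For compact $E\subset\Omega$ of positive area, put $h_E(y)=\int_E\mathcal G_y$. This function is continuous, harmonic off $E$, and zero on $\partial\Omega$. If $v\ge0$ is superharmonic on $\Omega$ and $v\ge M$ on $E$, the maximum principle gives

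$$v\ge M\,h_E/\sup h_E.\tag{3}$$

Complex curves are minimal surfaces, so $\Delta$ acts on an ambient function as the tangential trace of its Hessian. In particular $\Delta|z|^2=4$, and hence

$$\int_\Omega\mathcal G_y=(R^2-|y|^2)/4\le9r^2.\tag{4}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$.

**Lemma A.3.** *For $y\in\Omega$, the function $a(t)=|\{\mathcal G_y>t\}|$ satisfies $a(t)\lesssim r^4e^{-t/C}$. There is also $c_1>0$ such that, if $|y|\le r/2$,*

$$|\{\mathcal G_y\ge c_1r^{-2}\}\cap B(r)|\ge c_1r^4.$$

*Proof.* The area of a domain in $Z$ is the integral of the exact form $\omega$. Stokes' theorem bounds it by a constant times the squared boundary length. The flux of $\mathcal G_y$ through each regular level set is one. By the coarea formula and Cauchy–Schwarz,

$$-a'(t)\ge\operatorname{length}(\{\mathcal G_y=t\})^2\gtrsim a(t).$$

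Since $a(0)\lesssim r^4$, the first claim follows.

For $u=\psi(\mathcal G_y/t)$, the coarea formula gives $\int|\Delta u|\lesssim1/t$. Apply Lemma A.2 with $s=\Lambda+Ca(t)^{1/4}$ and $C$ large. Around any point of $\Omega$, the ball of radius $s$ contains area $\gtrsim s^4$ on which $u=0$. Hence $a(2t)s^4\lesssim s^6/t$, that is,

$$a(2t)\lesssim\big(\sqrt{a(t)}+\Lambda^2\big)/t.$$

Induction on dyadic ranges, starting from $a(t)\lesssim r^4$ on $[r^{-2},2r^{-2}]$, yields $a(t)\lesssim t^{-2}+\Lambda^2/t$ for $t\ge r^{-2}$. Using the exponential bound for $t\ge C\ln r$, we get, for $b\ge1$,

$$\int(\mathcal G_y-br^{-2})_+\lesssim r^2/b+\Lambda^2\ln r.$$

Next, test $-\Delta\mathcal G_y=\delta_y$ against a bump supported in $B(r)$, equal to one at $y$, with Hessian $O(r^{-2})$. This gives $\int_{B(r)}\mathcal G_y\gtrsim r^2$. For a large constant $b$, it follows that $\int_{B(r)}\min\{\mathcal G_y,br^{-2}\}\gtrsim r^2$. Since $|Z\cap B(r)|\lesssim r^4$, the second claim follows. ∎

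**Lemma A.4.** *For all $x,y\in Z\cap B(r/2)$, we have $\mathcal G_x(y)\gtrsim r^{-2}$.*

*Proof.* Let $q$ be a large integer constant and put $t_i=2^{-i}c_1r^{-2}$. For some $1\le i\le q^2$, the band $\{t_i<\mathcal G_x<2t_i\}$ has area $O(r^4/q^2)$. Let $u=\chi\,\psi(\mathcal G_x/t_i)$, where $\chi$ is a cutoff at scale $r$, equal to one on $B(3r)$ and supported in $B(4r)$.

The function $v=(2-\mathcal G_x/t_i)_+$ is subharmonic on $\Omega$ and at most 2. Caccioppoli's inequality gives $\int_{B(4r)}|\nabla v|^2\lesssim r^2$. The product rule then gives $\int|\Delta u|\lesssim r^2$, uniformly in $i$.

For $z,w\in Z\cap B(3r)$ outside the band, $|u(z)-u(w)|=(u(z)-u(w))^2$. With $s=r/q$, Lemmas A.1 and A.2 therefore give

$$s^{-4}\iint_{z,w\in B(3r),\ |z-w|\le s}|u(z)-u(w)|\lesssim r^4/q^2.\tag{5}$$

Divide $[-r,r]^4$ into cubes $Q$ of side $s/10$. Each meets $Z$ in area $\asymp s^4$. Let $u_Q$ be the mean of $u$ on $Z\cap Q$. By (5),

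$$\sum_Q\int_{Z\cap Q}|u-u_Q|+s^4\sum_{Q,Q'\text{ adjacent}}|u_Q-u_{Q'}|\lesssim r^4/q^2.$$

The discrete $L^1$ Poincaré inequality on a box of side $20q$ has constant $O(q)$. Thus $\int_{Z\cap B(r)}|u-\bar u|\lesssim r^4/q$ for some number $\bar u$.

By Lemma A.3, $u=1$ on area at least $c_1r^4$ in $B(r)$, so $|1-\bar u|\lesssim1/q$. Hence $\{\mathcal G_x\le t_i\}\cap B(r)$, where $u=0$, has area $O(r^4/q)$. Fix $q$ so that this is at most $c_1r^4/2$. By Lemma A.3 for $y$, the compact set

$$E=\{\mathcal G_x\ge t_{q^2}\}\cap\{\mathcal G_y\ge c_1r^{-2}\}\cap\overline{B(r)}$$

has area at least $c_1r^4/2$. Then $h_E(y)\gtrsim r^2$, while $\sup h_E\le9r^2$ by (4). Apply (3) to $\mathcal G_x$. ∎

*Proof of Proposition 4.1.* Let $E$ be the given set. The exponential bound in Lemma A.3 and $|E|\ge e^{-\Lambda^2}$ imply $\sup h_E\lesssim\Lambda^2|E|$. For $y\in Z\cap B(\Lambda)$, Lemma A.4 gives $h_E(y)\gtrsim\Lambda^{-4}|E|$.

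The function $v=19r^2-\ln|H|$ is nonnegative on $\Omega$, and on each component it is superharmonic or identically $+\infty$. It is at least $\Lambda^{11}$ on $E$. By (3), $v(y)\gtrsim\Lambda^5$. Since $r^2=\Lambda^4$, we conclude that $\ln|H(y)|\le-\Lambda^4$. ∎

## A.3 Proof of Theorem 4.2

Rescale so that $k_c(x,x')=e^{-|x-x'|^2/2}$. Sample paths extend to entire functions. In orthonormal coordinates on any real affine plane, a sample has the form $e^{-z\cdot z/2}G(z)$, where

$$G(z)=\sum_{\alpha\in\mathbb N^2}\xi_\alpha z^\alpha/\sqrt{\alpha!}\tag{6}$$

and the $\xi_\alpha$ are independent real standard Gaussians. The functions $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the Fock space, on which $F\mapsto F_a$ is unitary.

**Lemma A.5.** *For large $\Lambda$, the function (6) is $\Lambda$-regular with probability at least $1-e^{-\Lambda/20}$.*

*Proof.* Each $G_a(0)$ is Gaussian with second absolute moment one. The sub-mean inequality gives

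$$\mathbb E\sup_{|a|\le2\Lambda^3}|G_a(0)|^p\lesssim\Lambda^{12}(Cp)^{p/2}.$$

Take $p$ to be a small multiple of $\Lambda^2$. The supremum is then at most $\Lambda$ with probability $1-e^{-\Omega(\Lambda^2)}$. On this event, Cauchy's estimates show that $j_G$ is $O(\Lambda)$-Lipschitz on $B(\Lambda^3+1)$. Put $\eta=e^{-\Lambda/10}$.

For real $a$, the jet $(G_a(0),\nabla G_a(0))$ is standard Gaussian in $\mathbb R^3$. If $j_G(a)<e^{-\Lambda}$ at a point with $|\operatorname{Im}a|\le\eta$, then $j_G\lesssim\Lambda\eta$ at a point of a real $\eta$-net. This has probability $O(\Lambda^6\eta^{-2}(\Lambda\eta)^3)=O(\Lambda^9\eta)$.

Now let $|\operatorname{Im}a|\ge\eta$ and $w=\bar a-a$. Any prescribed unit jet at $a$ is attained by a function $F$ with

$$F_a(\zeta)=l(\zeta)\,(1-\zeta\cdot\bar w/|w|^2)^2,\qquad l\text{ affine}.$$

Its Fock norm is $O(\eta^{-3})$, and its value and gradient vanish at $\bar a$. Thus $F(z)+\overline{F(\bar z)}$ has real coefficients, norm $O(\eta^{-3})$, and the same jet at $a$. It follows that the jet of $G$, viewed in $\mathbb R^6$, has covariance $\gtrsim\eta^6I$. A union bound over an $e^{-\Lambda}$-net bounds the remaining probability by

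$$O\big(\Lambda^{12}e^{4\Lambda}(\Lambda e^{-\Lambda})^6\eta^{-18}\big)=O(\Lambda^{18}e^{-\Lambda/5}).\qquad∎$$

*Proof of Theorem 4.2.* The number of evaluations is $O(\Lambda+N^{d+1})$. For each pair $y,y'\in\mathcal Y$, fix a plane containing $x_0,y,y'$, with origin $x_0$. Call a tuple of constraints *good* if the following hold for all $j$ and all $i\ne j$.

- On each fixed plane, the function (6) associated with $g_j$ is $\Lambda$-regular.
- $|g_j|\le\Lambda$ on the complex unit neighborhood of $\mathcal X$, and $|g_j|\ge e^{-\Lambda}$ on $\mathcal Y$.
- On each segment $[x_0,y]$ with $y\in\mathcal Y\setminus\{x_0\}$, both $|g_j|+|g_j'|$ and $|g_i|+|g_j|$ are at least $e^{-\Lambda}$. The prime denotes the derivative along the segment.

Under the second condition, derivatives up to order two are $O(\Lambda)$ near $\mathcal X$. The pairs in the third condition are standard Gaussian in $\mathbb R^2$, so an $e^{-\Lambda}$-net bounds its failure probability by $O(\Lambda^2e^{-\Lambda})$ per segment. By Lemma A.5 and a union bound, $(g_j)$ is good with probability at least $1-\delta/2$, given $x_0\in S$.

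Queries depend only on earlier labels and on randomness independent of the constraints. Hence $(\hat g_j)$ is a posterior sample and has the same marginal law as $(g_j)$, as in [7]. We may therefore assume that both tuples are good. Both reproduce all observed labels.

*The boundary near $p$.* Some $g_J$ is positive at $p'$, and so vanishes on $[p,p']$. Goodness implies $\partial_{\mathbf e}g_J(p)\ge e^{-\Lambda}/2$. It also implies that the other constraints are negative within distance $e^{-2\Lambda}$ of $p$. Since $|g_J(x_F)|\ge e^{-\Lambda}$, we have $|p-x_F|\gtrsim e^{-\Lambda}/\Lambda$. As $x_0$ is interior and $\mathcal X$ is convex, the distance from $p$ to $\partial\mathcal X$ is at least of this order. No segment is skipped.

For complex $v,t$ with $|v|_\infty\le e^{-5\Lambda}$ and $|t|=e^{-3\Lambda}$,

$$|g_J(p+v+t\mathbf e)-t\,\partial_{\mathbf e}g_J(p)|\lesssim\Lambda e^{-5\Lambda}.$$

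By Rouché's theorem, the zero set for $|t|\le e^{-3\Lambda}$ is a holomorphic graph $t=\phi(v)$. At real points of this box, the failure label is $\mathbb 1\{t>\phi(v)\}$. The same holds for the selected posterior function $\hat g$, with a graph $\hat\phi$.

Bisection gives $|\phi-\hat\phi|\le2^{-N^2}$ at all nodes. Truncate the Taylor series of $\phi-\hat\phi$ below degree $N$ in each variable. On the complex polydisc of radius $e^{-6\Lambda}$, the truncation error is $O(e^{-\Lambda N})$. Lagrange interpolation from the nodes to this polydisc has norm at most $(2e)^{N(d-1)}$. Hence, on the polydisc,

$$|\phi-\hat\phi|\le C(2e)^{Nd}\big(e^{-\Lambda N}+2^{-N^2}\big)\le e^{-2N}.\tag{7}$$

*The sign at $y$.* Fix $y\in\mathcal Y\setminus\{x_0\}$ and use the plane containing $x_0,x_F,y$. Let $G$ and $H$ correspond to $g_J$ and $\hat g$ on this plane. Its complexification meets the graph of $\phi$ over the polydisc in a set of area at least $\pi e^{-12\Lambda}$. On that set $G=0$, and (7) gives $|H|\le e^{-N}$. By Proposition 4.1, $|\hat g|\le e^{-\Lambda^4}$ at every zero of $g_J$ on $[x_0,y]$. The same holds with the two functions exchanged.

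By goodness, the zeros of either function on this segment are simple, and lie at least $e^{-2\Lambda}$ from each other and from the endpoints. The lower bound on the derivative places a zero of the other function within $e^{-3\Lambda}$ of each one. The two functions thus have equally many zeros on the segment. Both are negative at $x_0$, so they have the same sign at $y$. ∎

# B Proof of Theorem 4.3

We work under the unconditioned prior and bound $\mathbb E[R_T\mathbb 1\{x_0\in S\}]=2^{-m}\mathrm{BR}_T$. Since $R_T\le2T\|f\|_\infty$, an event of probability $O(T^{-2})$ contributes $O(1)$, by Cauchy–Schwarz. In particular, by (G1), pathwise estimates may assume that all $C^2$ norms are at most $L$.

## B.1 Preliminaries for proofs

Let $V(h)$ be the maximum of $f$ on $\{\max_jg_j\le-h\}$, or $\min_{\mathcal X}f$ if that set is empty.

**Lemma B.1.** *For $h\geq 0$, $\mathbb E[V(0)-V(h)]\lesssim h$.*

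*Proof.* Write $g_j=g_j^\circ+\xi_jk_c(\cdot,x_0)$, where $\xi_j=g_j(x_0)$. Let $\beta=\min_{\mathcal X}k_c(\cdot,x_0)>0$, and let $\bar\xi$ be the mean of the $\xi_j$. Condition on $f$, the $g_j^\circ$, and the differences $\xi_j-\bar\xi$. Then $\bar\xi$ has bounded density, and $V(0)=v(\bar\xi)$ for a nonincreasing function $v$ with $|v|\le\|f\|_\infty$. Moreover, $V(h)\ge v(\bar\xi+h/\beta)$. The claim follows from

$$\int_{\mathbb R}[v(s)-v(s+h/\beta)]\,ds\le2\|f\|_\infty h/\beta.\qquad∎$$

Let $N_i(A)$ count the dyadic cubes of side $2^{-i}$ that contain a $20w_i$-optimal point of $A$.

**Lemma B.2.** *If the finite set $A$ is independent of $f$, then $\mathbb EN_i(A)\lesssim L^{d/2}$.*

*Proof.* Condition on $A$ and put $\varepsilon=20w_i$. If $\varepsilon\ge1$, count all cubes. Otherwise, use (G2) to choose $\Psi:\mathcal X\to\mathbb R^d$ with RKHS coordinates, so close to the identity in $C^1$ that it is bi-Lipschitz. By (G3), $f=f^\circ+\xi\cdot\Psi$. Condition on $f^\circ$. The function $F(\xi)=\max_A(f^\circ+\xi\cdot\Psi)$ is convex, and its proximal map $\operatorname{prox}=(I+\partial F)^{-1}$ is 1-Lipschitz [20].

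If $x$ is $\varepsilon$-optimal, then $p=\Psi(x)$ is an $\varepsilon$-subgradient of $F$ at $\xi$. Put $\xi'=\operatorname{prox}(\xi+p)$, so that $\xi+p-\xi'\in\partial F(\xi')$. Adding the two subgradient inequalities gives $|\xi-\xi'|^2\le\varepsilon$.

Consequently, each point $q$ in the image under $\Psi$ of a counted cube satisfies

$$|\xi-\operatorname{prox}(\xi+q)|\le C\sqrt\varepsilon,\qquad|q|\le C.$$

Integrate over $q$ and against the Gaussian density $\gamma$ of $\xi$, and substitute $u=\xi+q$. This gives

$$2^{-id}\,\mathbb EN_i(A)\lesssim\varepsilon^{d/2}\int\sup_{|\xi-u|\le C}\gamma(\xi)\,du\lesssim\varepsilon^{d/2}.\qquad∎$$

Let $i_T$ be the least integer with $16^{i_T}\ge T$, and put $\Phi(A)=L\sum_{i\le i_T}4^iN_i(A)$. By Lemma B.2, $\mathbb E\Phi(A)=\tilde O(\sqrt T)$ when $A$ is independent of $f$.

**Lemma B.3.** *Consider a run of $\mathrm{Elim}(A)$ in which every evaluation returns a value. With probability $1-O(T^{-2})$, the following hold.*

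1. *For $i\le i_T$, the set $A_i$ contains all $w_i$-optimal points of $A$, and only $5w_i$-optimal points.*
2. *For $i\le i_T$, phase $i$ takes at most $(d+1)16^iN_i(A)$ steps.*
3. *$\sum_{t\le T}(\max_Af-f(x_t))\lesssim\Phi(A)$.*

*Proof.* By a union bound over polynomially many sample means, each mean in phase $i$ has error at most $L4^{-i}$. On each cube, $f$ is within $O(L4^{-i})$ of an affine function. The spanner property gives $|\hat f-f|\le w_i$ for large $C_0$. Part 1 follows by induction. Every point used in phase $i$ is therefore $5w_{i-1}=20w_i$-optimal, which gives parts 2 and 3. ∎

Let $n$ count the constraints not supplied to Search. Thus $n=m$, or $n=m-1$ if $\tilde g=g_j$ for a fixed $j$. Assume that $n\ge1$ and $\min\{n-1,d\}\le\kappa\le d$.

**Lemma B.4.** *Suppose that $x\in Q$ satisfies $\max_jg_j(x)\le-h$. Then*

$$\pi_Q(S)\gtrsim L^{-2d-1}\rho^\kappa,\qquad\pi_Q\big(S\cap\{f\ge f(x)-h\}\big)\gtrsim L^{-2d-1}\rho^{\kappa+1}.$$

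*Proof.* Move $x$ by at most $\sqrt d\rho^2$ to a point $x'\in Q$ at distance at least $\rho^2$ from every facet. For large $C_1$, this move, linearization on $Q$, and rounding each change $f$ and the constraints by at most $h/20$. Hence $b_i(x')\ge\rho^2$ for all $i$. If $\tilde g$ is supplied, any point of $Q$ with $b_0\ge0$ satisfies $\tilde g\le0$ after rounding.

Choose $\mathbf t$ with $2b_i(x')\le t_i<4b_i(x')$. It is selected with probability $\gtrsim L^{-2d-1}$. The symmetric convex body

$$W=\{v:|\nabla b_i\cdot v|\le t_i/4\text{ for all }i\},$$

a version of the Macbeath region [21], satisfies $x'+W\subset P_{\mathbf t}\subset x'+4W$. In particular, $|v|\le\sqrt d\rho$ on $W$. We claim that any vectors $a_1,\dots,a_p$ of norm at most $L$ satisfy

$$\operatorname{vol}\{v\in W:a_j\cdot v\le L\rho^2\text{ for all }j\}\gtrsim\rho^{\min\{p-1,d\}}\operatorname{vol}W.\tag{8}$$

The set contains $(\rho/\sqrt d)W$, which gives the exponent $d$. For the exponent $p-1$, divide $W/2$ into $O(\rho^{-(p-1)})$ pieces on which each $(a_j-a_1)\cdot v$ varies by at most $L\rho^2$. Subtracting one of its points from the largest piece places it inside

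$$W'=\{v\in W:|(a_j-a_1)\cdot v|\le L\rho^2\text{ for all }j\}.$$

By symmetry, at least half of $W'$ satisfies $a_1\cdot v\le0$. This proves (8).

Apply (8) to the gradients at $x'$ of the $n$ remaining constraints to get the first bound. Add the vector $-\nabla f(x')$ to get the second. ∎

## B.2 Regret of Search and of Algorithm 1

**Proposition B.5.** *With $n$ and $\kappa$ as above, $\mathrm{Search}(\kappa)$ has Bayesian regret $\tilde O(T^{(d+\kappa)/(d+\kappa+2)})$.*

*Proof.* Let $A^*$ consist of all feasible points in the full lists of cells that have an anchor. Both $A^*$ and the set of anchors are independent of $f$.

Apply Lemma B.4 at a point attaining $V(h)$. Except with probability $e^{-\Omega(L^2)}$, its cell has an anchor and

$$\max_{A^*}f\ge V(h)-h.\tag{9}$$

If no such point exists, (9) holds because $x_0\in A^*$.

Step 1 takes $\tilde O(\rho^{-d-\kappa})$ evaluations. On the event of Lemma B.3, Lemma B.2 bounds the expected length of Step 2 by $\tilde O(\rho^{-2})$. It also shows that the surviving anchors occupy $\tilde O(1)$ cubes of side $\sqrt\rho$ in expectation. Each such cube meets $O(\rho^{-d/2})$ cells, so Step 3 has expected length $\tilde O(\rho^{-d/2-\kappa-1})$. Since $d\ge2$ and each evaluation costs at most $2L$, these three steps contribute $\tilde O(\rho^{-d-\kappa})$ to the regret.

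Consider a cell whose list contains a maximizer of $f$ on $A^*$ and which has an anchor. That anchor is $\sqrt dL\rho$-optimal among the anchors, and so survives Step 2. The set $A\subset A^*$ used in Step 4 therefore has the same maximum as $A^*$. Hence $\Phi(A)\le\Phi(A^*)$. By (9) and Lemmas B.1–B.3, Step 4 contributes $\tilde O(\sqrt T+Th)$.

The total is $\tilde O(\rho^{-d-\kappa}+\sqrt T+T\rho^2)$. Substituting the value of $\rho$ proves the claim. ∎

*Proof of Theorem 4.3.* The Matérn case is Proposition B.5 with $n=m$.

Let $k_c$ be SE. Until its first failure, line 2 agrees with a run of $\mathrm{Elim}(\mathcal Y)$ in which every evaluation returns a value. Since $f^*\le\max_{\mathcal Y}f+O(L/T)$, this line costs $\tilde O(\sqrt T)$ in expectation. By Theorem 4.2 with $\delta=T^{-2}$, line 3 costs $\tilde O(1)$, and we may assume that it returns the sign pattern $\ell_j$ of some $g_j$. Rounding and Lemma B.1, with slack $O(L/T)$, give

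$$T\,\mathbb E\big[(f^*-\max_{S\cap\mathcal Y}f)\,\mathbb 1\{x_0\in S\}\big]\lesssim L.\tag{10}$$

If $m=1$, line 4 runs $\mathrm{Elim}(S\cap\mathcal Y)$. This set is independent of $f$, so the regret is $\tilde O(\sqrt T)$. At most two failures occur outside Recover.

Now let $m\ge2$. For each possible pattern $\ell$, draw in advance an independent path $g^{(\ell)}$ from the prior conditioned on that pattern. Let line 5 use this path. For a *fixed* $j$, replacing $g_j$ by $g^{(\ell_j)}$ preserves both the joint prior law and the set $S\cap\mathcal Y$. Let $R^{(j)}$ be the $T$-step regret of Search on this modified instance, with $g^{(\ell_j)}$ supplied, using the randomness and noise of line 5. Proposition B.5 applies to $R^{(j)}$ with $n=m-1$.

Search evaluates only points of $\mathcal Y$. When Recover returns $\ell_j$, line 5 therefore makes the same evaluations as the $j$-th modified run. Since regrets are nonnegative, its regret is at most

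$$\sum_{j=1}^mR^{(j)}+T\big(f^*-\max_{S\cap\mathcal Y}f\big).$$

Proposition B.5 and (10) complete the proof. ∎

# C Proof of Theorem 4.4

## C.1 Matérn constraints, or at least two SE constraints

Put $\kappa=D-d$, and call $g_1,\dots,g_{\kappa+1}$ the *island constraints*. In the SE case $\kappa+1\le m-1$, so $g_m$ is not one of them.

**A family of instances.** Choose concentric closed balls $U\subsetneq U'$ in the interior of $\mathcal X$, with center $p$. Choose a closed ball $U_0$ about $x_0$ that is disjoint from $U'$. Let $a_1,\dots,a_{\kappa+1}\in\mathbb R^d$ be the vertices of a regular $\kappa$-simplex centered at zero, with $a_1=0$ if $\kappa=0$. Fix smooth templates as follows.

- For an island constraint, $\bar g_j(x)=a_j\cdot(x-p)+|x-p|^2$ on $U'$, and $\bar g_j=-1$ on $U_0$.
- In the SE case, $\bar g_m=-1$ on $U\cup\{x_0\}$, and $\bar g_m=1$ outside $U'\cup U_0$.
- Every other $\bar g_j$ equals $-1$.
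- The template $\bar f$ equals $1$ on $U$, vanishes outside $U'$, and equals $-1$ somewhere.

On $U'$, the maximum of the island templates is at least their average $|x-p|^2$.

By (G2), choose RKHS functions $\psi_0,\dots,\psi_d$ close in $C^2(U)$ to $1,(x-p)_1,\dots,(x-p)_d$. In the Matérn case, choose them supported in $U'$. We may assume that $\psi_0\ge1/2$ on $U$. We may also assume that the map from coefficients to value and gradient at $x$ has a bounded inverse, uniformly over $x\in U$.

Fix a small constant $\tau$, and then a much smaller constant $\tau'$. By (G2), (G3) and Fubini's theorem, the island constraints can be written as

$$g_j=\bar g_j+e_j+\sum_{i=0}^d\theta_{ji}\psi_i,$$

where $\theta$ is a shifted nondegenerate Gaussian vector independent of the $e_j$, and $\|e_j\|_{C^2}\le\tau'$ has positive probability.

Let $\mathcal F$ be generated by the $e_j$, the other constraints, $f$, the noise, and the learner's randomness. Let $\mathcal E\in\mathcal F$ be the event that all $\|e_j\|_{C^2}\le\tau'$, and that $f$ and the other constraints are uniformly within $1/4$ of their templates. Its probability is a positive constant. Put $\Theta=\{|\theta|_\infty\le\tau\}$. On $\Theta$, the density of $\theta$ lies between two positive constants.

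On $\mathcal E\cap\Theta$, we have $x_0\in S$ and $S\cap(U'\setminus U)=\emptyset$. Moreover, $S_0=S\setminus U$ does not depend on $\theta$. In the Matérn case, this follows from the supports of the $\psi_i$. In the SE case, $S_0=U_0\cap\{g_m\le0\}$. Define

$$H=-\min_{x\in U}\max_{j\le\kappa+1}g_j(x).$$

Then $S\cap U$ is nonempty exactly when $H\ge0$. Each failure costs at least $1/2$. If $H\ge0$, so does each evaluation outside $S\cap U$.

**Lemma C.1.** *On $\mathcal E$, for all small $h>0$ and every $x\in U$,*

$$\mathbb P(\Theta,\,H<0\mid\mathcal F)\gtrsim1,\qquad\mathbb P(\Theta,\,0\le H\le h\mid\mathcal F)\gtrsim h,$$

$$\mathbb P(\Theta,\,H\le h,\,x\in S\mid\mathcal F)\lesssim h^{1+D/2}.$$

*Proof.* Put $s=\theta_{10}$. Restrict the differences $\theta_{j0}-s$ and all $\theta_{ji}$ with $i\ge1$ to $[-\tau',\tau']$. Then $H\ge\tau/8$ at $s=-\tau/2$, and $H\le-\tau/8$ at $s=\tau/2$. Since $H$ is Lipschitz in $s$, Fubini's theorem gives the first two bounds.

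Let $\bar x$ attain the minimum that defines $H$. We have $|\bar x-p|^2\lesssim\tau$, so $\bar x$ is interior to $U$. There is therefore a probability vector $\lambda$, supported on the constraints attaining the maximum at $\bar x$, with $\sum_j\lambda_j\nabla g_j(\bar x)=0$. This implies $|\sum_j\lambda_ja_j|\lesssim\sqrt\tau$. For small $\tau$, every $\lambda_j$ is then at least $1/(2\kappa+2)$. The island constraints have Hessians at least $I$ on $U$, so

$$\sum_j\lambda_jg_j(x)\ge-H+|x-\bar x|^2/2.$$

Suppose that $x\in S$ and $H\le h$. Then $|g_j(x)|\lesssim h$ for each island constraint, and $|x-\bar x|\lesssim\sqrt h$. Hence $\nabla g_1(x)$ lies within $O(\sqrt h)$ of the span of the other $\kappa$ gradients. Given $\mathcal F$, the values and gradients at $x$ have a bounded joint density, and on $\Theta$ they are bounded. The probability is thus

$$O\big(h^{\kappa+1}h^{(d-\kappa)/2}\big)=O(h^{1+D/2}).\qquad∎$$

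**Completion of the proof.** Condition on $\mathcal F$, within $\mathcal E$. Simulate the learner for $T$ steps with feasible set $S_0$. The simulated queries are $\mathcal F$-measurable, even if the learner knows $f$. On $\Theta$, the true run agrees with the simulation until it queries $S\cap U$.

Let $M$ count the simulated queries in $U$. Put $h=T^{-2/(D+2)}$, and let $c_2>0$ be a small constant.

- If $M\ge c_2h^{-D/2}$, then on $\Theta\cap\{H<0\}$ the true run has at least $M$ failures. The conditional expected regret is $\gtrsim h^{-D/2}$.
- If $M<c_2h^{-D/2}$, Lemma C.1 and a union bound show that, with conditional probability $\gtrsim h$, the event $\Theta$ holds and $S\cap U$ is nonempty but contains no simulated query. The regret is then at least $T/2$. The conditional expected regret is $\gtrsim Th$.

Both bounds have order $T^{D/(D+2)}$. Since $\mathcal E$ has constant probability and $x_0\in S$ on $\mathcal E\cap\Theta$, the claim follows. ∎

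## C.2 One SE constraint

We use a two-point argument in the manner of [8]. By (G2), the event $S=\mathcal X$ has positive probability. It is independent of $f$, and we condition on it.

Let $p$ be an interior point. Choose $\psi_0,\dots,\psi_d$ in the RKHS of $k$, close in $C^2(\mathcal X)$ to $1,(x-p)_1,\dots,(x-p)_d$. As above, write

$$f=f_\theta=-|x-p|^2+e_0+\sum_i\theta_i\psi_i,$$

and condition on $e_0$, within the positive-probability event that $\|e_0\|_{C^2}$ is small. For $\theta$ in a small box $\Theta$, the Hessian of $f_\theta$ lies between $-3I$ and $-I$. Its maximizer $x_\theta$ is interior and is a Lipschitz function of $\theta$. Let $R(\theta)$ be the expected regret under $f_\theta$.

Let $v(\theta)$ be the coefficient vector for which $\sum_iv_i\psi_i$ has value zero and gradient $(1,0,\dots,0)$ at $x_\theta$. It is bounded and Lipschitz. For $\theta\in\Theta/2$, put $\theta'=\theta+\varepsilon v(\theta)$, where $\varepsilon=T^{-1/4}$. Then

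$$|x_\theta-x_{\theta'}|\gtrsim\varepsilon,\qquad|f_\theta(x)-f_{\theta'}(x)|\lesssim\varepsilon|x-x_\theta|.$$

By strong concavity, the Kullback–Leibler divergence of the observation law under $\theta$ from that under $\theta'$ is $O(\varepsilon^2R(\theta))$. Apply the Bretagnolle–Huber inequality to the event that at least half of the queries are closer to $x_{\theta'}$ than to $x_\theta$. This gives

$$R(\theta)+R(\theta')\gtrsim T\varepsilon^2e^{-C\varepsilon^2R(\theta)}.$$

Whether or not $R(\theta)\le\sqrt T$, it follows that $R(\theta)+R(\theta')\gtrsim\sqrt T$. For large $T$, the map $\theta\mapsto\theta'$ is uniformly bi-Lipschitz from $\Theta/2$ into $\Theta$. The density of $\theta$ is bounded below on $\Theta$. Integrating over $\Theta/2$ gives $\mathrm{BR}_T\gtrsim\sqrt T$. ∎
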